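\documentclass[11pt, a4paper]{article}
\usepackage{geometry}
\usepackage{amssymb,amsmath,amsthm,bm}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\xv}{\bm{x}}
\newcommand{\yv}{\bm{y}}
\newcommand{\uv}{\bm{u}}
\newcommand{\ev}{\bm{e}}
\newcommand{\hv}{\bm{h}}
\newcommand{\one}{\bm{1}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Robust chaos on an open set of parameters in a heterogeneous triopoly game with the isoelastic demand}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Cournot triopoly with price $1/Q$ and constant marginal costs in which an adaptive firm, a naive firm and a gradient firm compete. We prove that the game has a discrete Lorenz attractor for a nonempty open set of parameters. A neighborhood of the Nash equilibrium is mapped into itself, every orbit in it has a positive Lyapunov exponent, and the long-run statistics of almost every orbit in it have positive entropy. These properties survive all $C^1$-small changes of the map, so no periodic window opens in this neighborhood. The parameters lie near an explicit point where the period-doubling and Neimark-Sacker surfaces meet and the speed of the adaptive firm vanishes. The proof is analytical, and reduces the game to a differential system studied by Ovsyannikov and Turaev. The conclusion extends, again on open sets of parameters, to markets with any number of further adaptive or gradient firms, with or without one firm using the local monopolistic approximation. We also obtain the classical Lorenz equations as a scaling limit of the triopoly with one naive and two gradient firms.\\

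\par\textbf{Keywords:} triopoly games; heterogeneous firms; robust chaos; Lorenz attractor; bifurcations; normal forms
\end{abstract}

\section{Introduction}

In an oligopoly, each firm must choose its output before it knows the choices of its rivals. Cournot \cite{Cournot} supposed that firms best respond to the outputs of the last period. Puu \cite{Puu} found that under the isoelastic demand this process can behave chaotically, even with two firms. Later work allowed the firms to follow different rules, chiefly the naive rule, the adaptive rule, the boundedly rational (gradient) rule and the local monopolistic approximation (LMA) \cite{Tuinstra}. See \cite{BCKS} for a general account.

Tramontana and Elsadany \cite{TE} introduced the triopoly $T_{ANB}$ of an adaptive, a naive and a gradient firm. Naimzada and Tramontana \cite{NT} studied the variant $T_{LNB}$, whose first firm uses the LMA. Simulations of both games show two routes to complex dynamics, starting with a period-doubling or a Neimark-Sacker bifurcation. Li \cite{Li} computed the two bifurcation surfaces exactly, linked stability to the caution with which firms adjust, and left a rigorous proof of chaos as an open problem.

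For this problem, the meaning of chaos matters. The economic claim behind these models is that a deterministic market can stay unpredictable forever. A chaotic invariant set does not establish this claim, since it may attract almost no initial state. Pireddu \cite{Pireddu} proved that $T_{LNB}$ has such a set for suitable parameters, and pointed out that her proof does not show it to be attracting. Li-Yorke chaos, proved for gradient firms in \cite{CLP}, has the same limitation, and in Puu's duopoly positive topological entropy can indeed be unobservable \cite{CL}. Strange attractors obtained from homoclinic tangencies, as in the cobweb model of Brock and Hommes \cite{BH}, occur for parameter sets of positive measure, but these sets are interspersed with windows of stable cycles. Chaos without such windows has been found in piecewise linear duopolies \cite{RGG}, where it relies on kinks of the map. We know of no earlier proof of it for the smooth triopoly games above.

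The contribution of this paper has two parts. First, we prove that $T_{ANB}$ has chaos that is both observable and robust (Theorem \ref{thm:anb}). For a nonempty open set of parameters, there is a trapping region around the Nash equilibrium in which all outputs are positive and \emph{every} orbit is unstable. For any forecast of the price path, the initial states in this region for which it stays accurate during $t$ periods have a volume exponentially small in $t$. The same holds for all $C^1$-close maps. The chaos appears next to the meeting of the two known routes, when the gradient firm holds about $72.5\%$ of the market and the adaptive firm is very cautious. Second, we show that the mechanism is not special to this game. With a cautious gradient firm in place of the adaptive one, the classical Lorenz equations are a scaling limit of the market (Theorem \ref{thm:bnb}). Robust chaos also occurs, on an open set of parameters, in every game obtained by adding one or more adaptive or gradient firms to $T_{ANB}$ or $T_{LNB}$ (Theorem \ref{thm:n}). The trapping regions are small, we do not estimate the size of the parameter sets, and $T_{LNB}$ itself is not covered.

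The idea that a fixed point with eigenvalues $(-1,-1,1)$ can give birth to a Lorenz attractor comes from \cite{SST,GOST}, and the persistence of such attractors is due to Turaev and Shilnikov \cite{TS}. Ovsyannikov and Turaev \cite{OT} proved the existence theorem for flows on which we rely, and applied it in this way to H\'enon-like maps. Our task is to find the required degeneracy, which has codimension four, in a game that has only four essential parameters, with positive outputs and with the correct signs of the nonlinear terms. To this end we express the normal form, for any number of firms, through the response of each firm separately to an alternating total supply.

Section \ref{sec:models} presents the models. Section \ref{sec:chaos} defines robust chaos and derives its consequences. Section \ref{sec:res} reduces the games to a Lorenz-type system. Sections \ref{sec:tri} and \ref{sec:n} apply the reduction to three and to $n$ firms, and Section \ref{sec:con} concludes.

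\section{Models}\label{sec:models}

There are $n\ge3$ firms with outputs $\xv=(x_1,\dots,x_n)$ and constant marginal costs $c_i>0$. The total supply is $Q=\sum x_i$ and the price is $p=1/Q$. A prime denotes the value of a state variable in the next period. Each firm follows one of four rules:
\begin{align*}
\text{adaptive (A):}\quad &x_i'=x_i+l_i\Big(\sqrt{(Q-x_i)/c_i}-Q\Big),\qquad 0<l_i<1,\\
\text{naive (N):}\quad &x_i'=\sqrt{(Q-x_i)/c_i}-(Q-x_i),\\
\text{LMA (L):}\quad &x_i'=\tfrac12\big(x_i+Q-c_iQ^2\big),\\
\text{gradient (B):}\quad &x_i'=x_i+k_ix_i\big((Q-x_i)/Q^2-c_i\big),\qquad k_i>0.
\end{align*}
Parameters in these ranges are called \emph{admissible}. We write $T$ for the map $\xv\mapsto\xv'$, with the rules as a subscript when needed. Thus $T_{ANB}$ has the parameters $(c_1,c_2,c_3,k,l)$ and is exactly the map of \cite{TE,Li}.

At a positive equilibrium, $Q=(n-1)/\sum c_i$ and firm $i$ has the share $s_i=1-c_iQ$. The rules are unchanged if all $x_i$ and $k_i$ are divided, and all $c_i$ multiplied, by the same constant. We therefore normalize the equilibrium supply to $1$. The equilibrium is then $\bm s=(s_1,\dots,s_n)$, and $c_i=1-s_i$. Put
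$$d_i=2s_i-1,\qquad\text{so that}\qquad \sum d_i=2-n.$$
Each rule can be written as
\begin{equation}\label{eq:rule}
x_i'=x_i+\kappa_if_i(x_i,Q),\qquad f_i=0,\quad \frac{\partial f_i}{\partial x}=-1,\quad \frac{\partial f_i}{\partial Q}=d_i\quad\text{at }(s_i,1).
\end{equation}
Omitting the index, the \emph{speed} $\kappa$ and the function $f$ are as follows.
$$
\begin{array}{c|c|c}
\text{rule}&\kappa&f(x,Q)\\ \hline
\text{A, and N with }l=1& l/(2c)&2c\big(\sqrt{(Q-x)/c}-Q\big)\\
\text{L}&1/2&Q-x-cQ^2\\
\text{B}&ks&(x/s)\big((Q-x)/Q^2-c\big)
\end{array}
$$
As usual for oligopolies \cite{BCKS}, the Jacobian matrix at the equilibrium is a diagonal matrix plus a matrix of rank one:
$$J=\diag(1-\kappa_i)+\hv\one^{\top},\qquad h_i=\kappa_id_i.$$
Hence
\begin{equation}\label{eq:char}
\det(\zeta I-J)=\Phi(\zeta)\prod_{i=1}^n(\zeta-1+\kappa_i),\qquad
\Phi(\zeta)=1-\sum_{i=1}^n\frac{\kappa_id_i}{\zeta-1+\kappa_i}.
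\end{equation}
In particular, $\det(I-J)=(n-1)\prod\kappa_i$.

\section{Robust Chaos}\label{sec:chaos}

We begin with the notion of pseudohyperbolicity \cite{TS,CTZ}, in the case where two-dimensional areas are expanded.

\begin{definition}[Pseudohyperbolicity]
Let $G$ be a $C^1$ map near a compact set $K\subset\R^n$ with $G(K)=K$. We say that $G$ satisfies (PH) on $K$ if there is a continuous splitting $\R^n=E^s_{\xv}\oplus E^c_{\xv}$ over $K$, with $\dim E^c=2$, such that $DG$ maps $E^s$ into $E^s$ and $E^c$ onto $E^c$, and at every point of $K$
$$\|DG|_{E^s}\|<1,\qquad \|DG|_{E^s}\|\,\|(DG|_{E^c})^{-1}\|<1,\qquad |\det DG|_{E^c}|>1.$$
A compact invariant set of a diffeomorphism (of a flow) is \emph{pseudohyperbolic} if some positive iterate (some time-$\tau$ map with $\tau>0$) satisfies (PH) on it.
\end{definition}

Pseudohyperbolicity does not depend on the coordinates. The second inequality says that the splitting is \emph{dominated}. We use two standard facts on compact invariant sets of diffeomorphisms \cite{BDV,CP}. A dominated splitting with given dimensions is unique. Moreover, if a continuous field of cones around two-dimensional planes is mapped strictly into itself, then some iterate has a dominated splitting with $E^c$ inside and $E^s$ outside the cones.

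Our source of pseudohyperbolic sets is the extended Lorenz system $\dot\xi=L(\xi)$, given by
\begin{equation}\label{eq:lorenz}
\dot\xi_1=\xi_2,\qquad \dot\xi_2=\xi_1-\lambda\xi_2-\xi_1\xi_3-\xi_1^3,\qquad \dot\xi_3=\alpha(g\xi_1^2-\xi_3).
\end{equation}
Its flow $\varphi^t$ commutes with $\Sigma=\diag(-1,-1,1)$. The usual Lorenz equations with parameters $\sigma_L>0$, $r_L>1$, $b_L>0$ take this form after a polynomial change of variables and a scaling of time \cite[Section 1]{OT}, with
\begin{equation}\label{eq:classical}
\alpha=\frac{b_L}{\omega},\qquad \lambda=\frac{\sigma_L+1}{\omega},\qquad g=\frac{2\sigma_L-b_L}{b_L},\qquad \omega=\sqrt{\sigma_L(r_L-1)}.
\end{equation}
We call $(\alpha,\lambda,g)$, with $\alpha>0$, a \emph{Lorenz triple} if \eqref{eq:lorenz} has a Lorenz attractor in the sense of Afraimovich, Bykov and Shilnikov. We need only one part of this property, stated in \cite[Sections 1.1--1.2]{CTZ}: the origin has a bounded, strictly forward invariant neighborhood whose maximal invariant set $\Lambda_0$ is pseudohyperbolic.

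\begin{proposition}[Ovsyannikov and Turaev {\cite[Theorem 1 and formula (28)]{OT}}]\label{prop:OT}
For every sufficiently small $\beta>0$, there is a domain of pairs $(\alpha,\lambda)$ for which $(\alpha,\lambda,\beta/\alpha)$ is a Lorenz triple. Its closure contains a point that tends to $(1,0)$ as $\beta\to0$. In particular, there are Lorenz triples with arbitrarily small $g>0$.
\end{proposition}

The proof of Proposition \ref{prop:OT} uses no computer. By the computer-assisted theorem of Tucker \cite{Tucker}, the values $(\sigma_L,r_L,b_L)=(10,28,8/3)$ also give a Lorenz triple, with $g=13/2$.

The next statement is the standard persistence of pseudohyperbolicity. We allow the unperturbed map to be noninvertible.

\begin{proposition}\label{prop:cone}
Let $G_0$ satisfy (PH) on $K$. There is a neighborhood $\mathcal O$ of $K$ such that, if a diffeomorphism $G$ is sufficiently $C^1$-close to $G_0$ on $\mathcal O$, every compact invariant set of $G$ in $\mathcal O$ is pseudohyperbolic. The neighborhood can be taken arbitrarily small.
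\end{proposition}

\begin{proof}
Extend the splitting continuously to a neighborhood of $K$, and consider the cones $\mathcal C^\theta=\{|v^s|\le\theta|v^c|\}$. Fix $\theta>0$ so small that, on $K$, the map $DG_0$ expands the area of every plane in $\mathcal C^\theta$ and contracts every nonzero vector with $|v^c|\le\theta|v^s|$. By domination, $DG_0$ maps both $\mathcal C^\theta$ and $\mathcal C^{1/\theta}$ strictly into themselves. By compactness, all these properties hold for $DG$ on a small neighborhood $\mathcal O$ when $G$ is close to $G_0$. The two facts recalled above give a dominated splitting with $E^c$ inside $\mathcal C^\theta$ and $E^s$ outside $\mathcal C^{1/\theta}$. So areas in $E^c$ are expanded and $E^s$ is contracted.
\end{proof}

\begin{definition}[Robust Chaos]\label{def:chaos}
Let $U$ be a compact neighborhood of the equilibrium, contained in the open positive orthant. The game has \emph{robust chaos on $U$} if the following conditions hold.
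\begin{enumerate}
\item Trapping: $T$ is a diffeomorphism near $U$ and maps $U$ into its interior.
\item Pseudohyperbolicity: the attracting set $\Lambda=\bigcap_{t\ge0}T^t(U)$ is pseudohyperbolic.
\item Prices reveal the state: $\Pi=(p,\,p\circ T,\dots,p\circ T^{n-1})$ is a diffeomorphism near $U$.
\end{enumerate}
\end{definition}

The following proposition gives the economic content of the definition. Part (a) is well known \cite{TS}, and part (c) is close to the entropy inequality of \cite{CCE}.

\begin{proposition}\label{prop:conseq}
If the game has robust chaos on $U$, there are $\chi,\delta,C>0$ with the following properties.
\begin{enumerate}
\item[(a)] Every $\xv\in U$ satisfies $\liminf_{t\to\infty}t^{-1}\log\|DT^t(\xv)\|\ge\chi/2$.
\item[(b)] For every $t$ and every forecast $\hat p_0,\dots,\hat p_t$ of the prices,
$$\vol\{\xv\in U:\ |p(T^j\xv)-\hat p_j|\le\delta\ \text{ for }0\le j\le t\}\le Ce^{-\chi t}.$$
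\item[(c)] For almost every $\xv\in U$, each limit point of the empirical distributions of its orbit has entropy at least $\chi$. Hence no cycle or invariant circle attracts a subset of $U$ of positive volume.
\end{enumerate}
Moreover, the three conditions of Definition \ref{def:chaos} persist under $C^1$-small changes of $T$ and $p$ near $U$. In particular, the parameters with robust chaos on $U$ form an open set.
\end{proposition}

\begin{proof}
Let $G=T^N$ satisfy (PH) on $\Lambda$, and take the cones $\mathcal C^\theta$ as above. For large $t_0$, the set $U_0=T^{t_0}(U)$ is close to $\Lambda$. Then there are $\eta>0$ and $\varrho>1$ such that, for $\xv\in U_0$, every matrix within $\eta$ of $DG(\xv)$ maps $\mathcal C^\theta_{\xv}$ into $\mathcal C^\theta_{G\xv}$ and multiplies the area of each plane in $\mathcal C^\theta_{\xv}$ by at least $\varrho$. Thus $\|DG^r(\xv)\|^2\ge\varrho^r$, which gives (a) with $\chi=N^{-1}\log\varrho$.

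Choose $\delta_0>0$ such that $\yv\in U$ and $\|DG(\yv)-DG(\xv)\|\le\eta$ whenever $\xv\in U_0$ and $|\yv-\xv|\le\delta_0$. Fix $\xv\in U_0$ and an affine plane parallel to $E^c_{\xv}$. Let $\Gamma$ be the set of its points $\yv$ with $|G^j\yv-G^j\xv|\le\delta_0$ for $0\le j\le r$. By the integral mean value formula and induction, the difference of any two points of $G^j\Gamma$ lies in $\mathcal C^\theta_{G^j\xv}$. So $G^r\Gamma$ is a Lipschitz graph of bounded diameter, and its area is uniformly bounded. Since $G^r$ is injective and expands area on $\Gamma$ by at least $\varrho^r$, the area of $\Gamma$ is $O(\varrho^{-r})$. Integrating over the parallel planes and pulling back by $T^{t_0}$, we obtain
\begin{equation}\label{eq:bowen}
\vol\{\yv\in U:\ |T^j\yv-T^j\xv|\le\delta_0\ \text{ for }0\le j\le t\}\le C_0e^{-\chi t}\qquad(\xv\in U).
\end{equation}
The map $\Pi^{-1}$ is uniformly continuous on $\Pi(U)$. If $\delta$ is small, any two orbits starting in the set in (b) therefore stay $\delta_0$-close until time $t-n+1$. So (b) follows from \eqref{eq:bowen}.

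For (c), let $\chi_1<\chi$, and consider the points of $U$ that have a limit distribution of entropy at most $\chi_1$. By \cite[Theorem 2]{Bowen}, this set has topological entropy at most $\chi_1$ in Bowen's sense. It can thus be covered by sets of the form \eqref{eq:bowen}, of lengths $t_i$, with $\sum e^{-\chi t_i}$ arbitrarily small. Hence it has zero volume, and we let $\chi_1\uparrow\chi$. The second claim of (c) follows because cycles and circle homeomorphisms have zero entropy.

Finally, conditions 1 and 3 are $C^1$-open. The attracting set of a nearby map lies in any prescribed neighborhood of $\Lambda$, so condition 2 persists by Proposition \ref{prop:cone}.
\end{proof}

\section{Meeting of the Two Bifurcations}\label{sec:res}

For $\kappa_i\ne2$, put
$$H_i=\frac{\kappa_id_i}{\kappa_i-2}.$$
We shall perturb a limiting market whose first firm does not move at all.

\begin{definition}[Resonant Market]
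A market with positive shares is \emph{resonant} if the following conditions hold.
\begin{enumerate}
\item Firm $1$ is of type A or B and has $\kappa_1=0$. The other firms have admissible parameters.
\item The speeds $\kappa_2,\dots,\kappa_{n-1}$ are distinct and lie in $(0,1)$.
\item Firm $n$ is of type B, with $s_n>1/2$ and $\kappa_n>2$.
\item $\sum H_i=1$ and $\sum H_i/(\kappa_i-2)=0$.
\end{enumerate}
\end{definition}

Note that $H_1=0$ and $H_i>0$ for $i\ge2$. The last condition can be solved for the parameters of firm $n$:
\begin{equation}\label{eq:solve}
H_n=1-\sum_{1<i<n}H_i,\qquad \rho=\sum_{1<i<n}\frac{H_i}{2-\kappa_i},\qquad
\kappa_n=2+\frac{H_n}{\rho},\qquad d_n=\frac{H_n^2}{H_n+2\rho}.
\end{equation}

\begin{proposition}\label{prop:linear}
A resonant market has the following properties.
\begin{enumerate}
\item[(a)] The matrix $J$ has the simple eigenvalue $1$, a Jordan block of size two at $-1$ with the eigenvector $\ev=(H_1,\dots,H_n)$, and $n-3$ simple eigenvalues in $(0,1)$. Moreover, $\Phi''(-1)<0$.
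\item[(b)] Let $\kappa_1,s_n,\kappa_n$ vary, with $s_1+s_n$ and all other shares and speeds fixed. Let $(\zeta+1)^2+r_1(\zeta+1)+r_0$ be the factor of the characteristic polynomial with roots near $-1$. Then $\partial(r_0,r_1)/\partial(s_n,\kappa_n)$ is invertible at the resonant market.
\item[(c)] The derivatives of $T$ and $\Pi$ at the equilibrium are invertible.
\end{enumerate}
\end{proposition}

\begin{proof}
The fourth condition says that $\Phi(-1)=\Phi'(-1)=0$. Also,
$$\Phi''(-1)=-2\sum H_i/(\kappa_i-2)^2<0.$$
The function $\Phi$ has $n-2$ poles in $(0,1)$ with residues of the same sign, hence $n-3$ zeros between them. Together with the factor $\zeta-1$ in \eqref{eq:char}, this accounts for all eigenvalues. The equation $J\uv=-\uv$ gives $u_i=H_i\one^\top\uv$, so its solutions form the line through $\ev$. This proves (a).

Near $-1$, the function $\Phi$ is the quadratic factor times a nonvanishing analytic function. So in (b) we may replace $(r_0,r_1)$ by $(\Phi(-1),\Phi'(-1))$. At $\kappa_1=0$, this pair equals $(-H_n,H_n/(\kappa_n-2))$ plus a constant. As $H_n\neq0$, it determines $\kappa_n$, and then $d_n$, smoothly.

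The matrix $J$ is invertible by (a). The rows $\one^\top J^j$ with $0\le j<n$ span the same space as the rows $\one^\top\diag(1-\kappa_i)^j$. The latter form a Vandermonde matrix with distinct nodes, which proves (c).
\end{proof}

For $n=3$ the characteristic polynomial is $(\zeta+1)^2(\zeta-1)$. It satisfies the equations of both the period-doubling surface and the Neimark-Sacker surface of \cite{Li}.

To describe the nonlinear terms, suppose that firm $i$ alone faces a prescribed total supply that alternates between $M+W$ and $M-W$, where $M=1+\mu$. We look for outputs $x_i^\pm=\bar x_i\pm w_i$ that its rule exchanges. With $f_i^\pm=f_i(x_i^\pm,M\pm W)$, this means that
\begin{equation}\label{eq:forced}
f_i^++f_i^-=0,\qquad 4w_i+\kappa_i(f_i^+-f_i^-)=0.
\end{equation}
For $\kappa_i\ne2$, including $\kappa_i=0$, the implicit function theorem gives a unique solution of \eqref{eq:forced} near $(s_i,0)$. It is analytic in $\mu$, $W$ and the parameters. By uniqueness, $\bar x_i$ is even and $w_i$ is odd in $W$. For $\mu=O(W^2)$, we therefore have
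\begin{equation}\label{eq:response}
\bar x_i=s_i+d_i\mu+m_iW^2+O(W^4),\qquad w_i=(H_i+a_i\mu+b_iW^2)W+O(W^5).
\end{equation}
The coefficients depend continuously on the parameters of the firm. The values that we need are listed below and derived in the Appendix.
\begin{equation}\label{eq:table}
\renewcommand{\arraystretch}{1.7}
\begin{array}{c|c|c|c|c}
\text{firm}&H_i&a_i&b_i&m_i\\ \hline
\text{A},\ \kappa=0&0&0&0&-\frac1{4c}\\
\text{B},\ \kappa=0&0&0&0&1-3s\\
\text{L}&\frac{2c-1}3&\frac{2c}3&0&-c\\
\text{N}&\frac{2c-1}{4c-1}&\frac{2c}{(4c-1)^2}&0&-\frac{c}{(4c-1)^2}\\
\text{firm }n&H&\frac{H(H-1+2c^2)}{sd}&\frac{H(d+2s-2H)(s-H)(H-d)}{s^2d}&-\frac{(s-H)(s+d-H)}{s}
\end{array}
\end{equation}
For the whole market, define
$$a=\sum_{i\ge2}a_i,\qquad b=\sum_{i\ge2}b_i,\qquad m=\sum_{i\ge2}m_i,\qquad \nu=1-\sum_{i\ge2}d_i=n-2+2s_1,$$
and
\begin{equation}\label{eq:g}
P=\nu b+am,\qquad R=\nu m_1+d_1m,\qquad g=\frac{aR}{(n-1)P}.
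\end{equation}

\begin{theorem}\label{thm:limit}
Consider a resonant market with $P>0$ and $a\ne0$. Let $\alpha>0$ and $\lambda\in\R$, and let $g$ be given by \eqref{eq:g}. There is a curve of markets $T_\eps$, starting at the resonant one and admissible for small $\eps>0$, with the following property. In suitable coordinates $(\xi,v)\in\R^3\times\R^{n-3}$ centered at the equilibrium, $T_\eps$ reads
\begin{equation}\label{eq:euler}
\xi'=\Sigma\big(\xi+\eps L(\xi)\big)+O(\eps^{3/2}),\qquad v'=Sv+O(\eps^{1/2}).
\end{equation}
Here $S$ is a diagonal matrix with entries in $(0,1)$, and the estimates hold in $C^1$ on bounded sets. In the original variables, each bounded set shrinks to $\bm s$ as $\eps\to0$.
\end{theorem}

\begin{proof}
\emph{Step 1: the linear part.} Put $\kappa_1=\alpha\nu\eps/(n-1)$. By Proposition \ref{prop:linear}(b), we can choose $s_n$ and $\kappa_n$ analytically in $\eps$ so that the two eigenvalues near $-1$ are those of the linear map
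\begin{equation}\label{eq:block}
X'=-X-Y,\qquad Y'=-\eps^2X-(1-\lambda\eps)Y.
\end{equation}
From now on, $T_\eps$ acts on the deviation $\uv$ from its own equilibrium. The spectral subspaces of $J$ for the groups of eigenvalues near $-1$, near $1$, and the rest depend analytically on $\eps$. Choose a linear form $X$, analytic in $\eps$, that vanishes on the last two and has $X(\ev)=1$ at $\eps=0$. Put $Y=-X\circ(J+I)$. Because of the Jordan block, $X$ and $Y$ are independent, and the trace and determinant force them to evolve by \eqref{eq:block}. Complete them by an eigencoordinate $Z$ for the eigenvalue near $1$, with $Z=u_1$ at $\eps=0$, and by eigencoordinates $V\in\R^{n-3}$.

We claim that, at $\eps=0$,
\begin{equation}\label{eq:gamma0}
\gamma_0:=Y(\hv)>0.
\end{equation}
Indeed, the rank-one form of $J$ gives $\one^\top(\zeta I-J)^{-1}\hv=1/\Phi(\zeta)-1$. The coefficient of $(\zeta+1)^{-2}$ is $-Y(\hv)\one^\top\ev=-\gamma_0$ on the left and $2/\Phi''(-1)<0$ on the right.

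\emph{Step 2: the normal form.} Give $\eps$ and $X$ the weight $1$, and $Y,Z,V$ the weight $2$. Write $O_j$ for an analytic function whose Taylor monomials all have weight at least $j$. The monomials of weight at most $3$ that are nonlinear in the state are
$$X^2,\quad \eps X^2,\quad XY,\quad XZ,\quad XV_j,\quad X^3.$$
Since $T_0$ preserves $u_1$, all nonlinear terms in the equation for $Z$ are divisible by $\eps$.

Let $J_*$ be the linear part in $(X,Y,V)$ at $\eps=0$. Adding $X^2\bm q$ to $(X,Y,V)$ changes the vector of coefficients of $X^2$ in their equations by $(I-J_*)\bm q$. As $I-J_*$ is invertible, we can remove these terms. Next, adding $q_1\eps X^2+q_2XY$ to $Y$ changes the coefficients of $\eps X^2$ and $XY$ in its equation by $2q_1$ and $2q_2$, so we can remove these too. Neither change affects the linear part or the coordinate $Z$. We arrive at
\begin{equation}\label{eq:nf}
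\left\{\begin{aligned}
X'&=-X-Y+O_3,\\
Y'&=-Y-\eps^2X+\lambda\eps Y+X\big(\gamma_1Z+\gamma_2X^2+\ell(V)\big)+O_4,\\
Z'&=Z+\eps(-\gamma_3Z+\gamma_4X^2)+O_4,\\
V'&=SV+O_3,
\end{aligned}\right.
\end{equation}
with constants $\gamma_j$ and a linear form $\ell$.

\emph{Step 3: two test states.} We find the $\gamma_j$ by evaluating \eqref{eq:nf} on an approximate cycle. Let $W\to0$ and $\mu=\mu_0W^2$, where $\mu_0$ is arbitrary. For $i\ge2$, let $x_i^\pm$ be the responses \eqref{eq:response} in the resonant market. Put $x_1^\pm=M-\sum_{i\ge2}\bar x_i$ and $\uv^\pm=\xv^\pm-\bm s$. Then $\uv^\pm=\pm W\ev+O(W^2)$, and both vectors have the first component
$$u_1=\nu\mu-mW^2+O(W^4).$$
In particular, the limit of $u_1/W^2$ is arbitrary. Since $\sum H_i=1$, the actual total supply at $\xv^\pm$ is $M\pm W\pm\Delta W$, where
\begin{equation}\label{eq:Delta}
\Delta=a\mu+bW^2+O(W^4)=\frac{au_1+PW^2}{\nu}+O(W^4).
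\end{equation}
The rules would exchange $\xv^+$ and $\xv^-$ if the supply were $M\pm W$. By \eqref{eq:rule}, it follows that
\begin{equation}\label{eq:almost}
T_0\uv^\pm=\uv^\mp\pm\Delta W\hv+O(W^4).
\end{equation}

First take $\eps=0$. At $\uv^\pm$ we have $X=\pm W+O(W^2)$, $Z=u_1$ and $Y,V=O(W^2)$. The last equation of \eqref{eq:nf} and \eqref{eq:almost} give $V(\uv^\mp)=SV(\uv^\pm)+O(W^3)$. As $I-S^2$ is invertible, $V(\uv^\pm)=O(W^3)$. Now consider
$$\big[Y(T_0\uv^+)+Y(\uv^+)\big]-\big[Y(T_0\uv^-)+Y(\uv^-)\big].$$
Up to $O(W^4)$, this equals $2\gamma_0\Delta W$ by \eqref{eq:almost}, and $2(\gamma_1u_1+\gamma_2W^2)W$ by \eqref{eq:nf}. With \eqref{eq:gamma0} and \eqref{eq:Delta}, we get
$$\gamma_1=\gamma_0a/\nu\ne0,\qquad \gamma_2=\gamma_0P/\nu>0.$$

Next take $\eps=W$, and put $\bm D=\sum_\pm(T_\eps\uv^\pm-\uv^\pm)$. The leading term of $T_\eps\uv-T_0\uv$ is $\eps$ times a linear function of $\uv$, and $\uv^++\uv^-=O(W^2)$. So $\bm D=O(W^3)$ by \eqref{eq:almost}. Since $Z$ is linear and differs from the first coordinate by $O(\eps)$, we have $Z(\bm D)=D_1+O(W^4)$. Expand $f_1$, noting that $m_1=\frac12\partial^2f_1/\partial Q^2$ by \eqref{eq:forced}. Up to $O(W^4)$, we find
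$$D_1=2\kappa_1(-u_1+d_1\mu+m_1W^2)=2\eps\alpha\Big(-u_1+\frac{R}{n-1}W^2\Big),$$
where we used $\nu-d_1=n-1$. On the other hand, at $\uv^\pm$ we still have $X=\pm W+O(W^2)$ and $Y,Z,V=O(W^2)$, while $Z(\uv^+)+Z(\uv^-)=2u_1+O(W^3)$. So \eqref{eq:nf} gives $Z(\bm D)=2\eps(-\gamma_3u_1+\gamma_4W^2)+O(W^4)$. Therefore
$$\gamma_3=\alpha,\qquad \gamma_4=\alpha R/(n-1).$$

\emph{Step 4: rescaling.} Put
$$X=\frac{\eps\xi_1}{\sqrt{\gamma_2}},\qquad Y=\frac{\eps^2\xi_2}{\sqrt{\gamma_2}},\qquad Z=\frac{\eps^2\xi_3}{\gamma_1},\qquad V=\eps^{5/2}v.$$
Each $O_j$ becomes $O(\eps^j)$ in $C^1$ on bounded sets, and $X\ell(V)$ becomes $O(\eps^{7/2})$. Since $\gamma_1\gamma_4/\gamma_2=\alpha g$, system \eqref{eq:nf} becomes \eqref{eq:euler}.
\end{proof}

\begin{corollary}\label{cor:chaos}
In the setting of Theorem \ref{thm:limit}, let $N=N(\eps)$ be even with $N\eps\to\tau>0$. Then $T_\eps^N$ converges to $G_0(\xi,v)=(\varphi^\tau\xi,0)$ in $C^1$ on every compact set on which the flow exists up to time $\tau$. If $(\alpha,\lambda,g)$ is a Lorenz triple, then for all small $\eps>0$ the game $T_\eps$ has robust chaos on a set that shrinks to $\bm s$ as $\eps\to0$.
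\end{corollary}

\begin{proof}
Since $L$ commutes with $\Sigma$, the sequence $\Sigma^j\xi(j)$ follows the Euler scheme for \eqref{eq:lorenz} with errors $O(\eps^{3/2})$ per step. Also, $v(j)=S^jv(0)+O(\eps^{1/2})$. Tangent vectors obey the differentiated form of \eqref{eq:euler}. The larger of the norms of their two components grows by at most a factor $1+O(\eps)$ per step, so they stay bounded and satisfy the same error estimates. The discrete Gronwall inequality over $O(1/\eps)$ steps gives the convergence.

Now let $(\alpha,\lambda,g)$ be a Lorenz triple. The set $\Lambda_0\cup\Sigma\Lambda_0$ is asymptotically stable. It is pseudohyperbolic, because the two splittings agree on the intersection by uniqueness. So we may assume that $\Sigma\Lambda_0=\Lambda_0$. Choose $\tau$ such that $\varphi^\tau$ satisfies (PH) on $\Lambda_0$. Then $G_0$ satisfies (PH) on $\Lambda_0\times\{0\}$, with the $v$-directions added to $E^s$. Let $\mathcal O$ be a small neighborhood given by Proposition \ref{prop:cone}.

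By the converse Lyapunov theorem \cite{Wilson}, the basin of $\Lambda_0$ carries a smooth proper function $F\ge0$ that vanishes exactly on $\Lambda_0$ and has $DF\cdot L<0$ elsewhere. Replacing $F$ by $F+F\circ\Sigma$, we make it symmetric. Fix $r>0$ so small that $U=\{F\le r\}\times\{|v|\le r\}$ lies in $\mathcal O$. On $U$,
$$F(\xi')=F(\xi)+\eps\,DF(\xi)\cdot L(\xi)+O(\eps^{3/2}).$$
For small $\eps$ this is less than $r$, as one sees by treating $F\le r/2$ and $F\ge r/2$ separately. Also $|v'|<r$. Thus $T_\eps$ maps $U$ into its interior.

In the original variables, $U$ is a neighborhood of the equilibrium that shrinks to $\bm s$. So it lies in the positive orthant, and $T_\eps$ and $\Pi$ are diffeomorphisms near it by Proposition \ref{prop:linear}(c). Finally, Proposition \ref{prop:cone} applied to $G=T_\eps^N$ shows that the attracting set is pseudohyperbolic.
\end{proof}

As in \cite{GOST,OT}, an attractor that arises in this way from a Lorenz flow is called a \emph{discrete Lorenz attractor}.

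\section{Triopoly Games}\label{sec:tri}

It remains to find resonant markets with $P>0$ and a suitable value of $g$. Let $n=3$, with firm $2$ naive and firm $3$ of type B. Write $d=d_3$, $H=H_3$ and $s=s_3=(1+d)/2$. For a naive firm, $1/(2-\kappa_2)=1-H_2$. So \eqref{eq:solve} gives $\rho=H(1-H)$ and $d=H/(3-2H)$. We obtain the arc
\begin{equation}\label{eq:arc1}
H=\frac{3d}{1+2d},\qquad s_1=\frac{1-4d^2}{2(4d-1)},\qquad s_2=\frac{5d-2}{2(4d-1)},\qquad k_3=\frac{6}{1-d^2},
\end{equation}
where $2/5\le d\le1/2$. Here $\kappa_2\in[1/2,2/3]$, $\kappa_3=3/(1-d)$ and $s_1\le3/10$. With $\kappa_1=0$, all interior points of the arc are resonant markets.

By \eqref{eq:table}, $a_2=H(2H-1)$ and $m_2=-a_2/2$. Adding $a_3$, we get
\begin{equation}\label{eq:a}
a=H(2H-1)+\frac{H(H-1+2c_3^2)}{sd}=\frac{3\,(6d^3+d-1)}{(1+d)(1+2d)^2}.
\end{equation}
This changes sign, from negative to positive, at the only real root $d^*\approx0.4507$ of $6d^3+d-1$. The root lies inside the arc, since $a=-1/7$ and $a=1/8$ at its ends. For $2/5\le d<1/2$, we also have
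$$d<H<\frac34,\qquad 0<s-H=\frac{(1-d)(1-2d)}{2(1+2d)}\le\frac1{30}.$$
By \eqref{eq:table}, it follows that
\begin{equation}\label{eq:signs}
b>0,\qquad 0<-m\le\frac{H(2H-1)}2+(s-H)\le\frac3{16}+\frac1{30}<\frac14.
\end{equation}

Let $\pi^*$ be the parameter point of $T_{ANB}$ given by \eqref{eq:arc1} with $d=d^*$, $c_i=1-s_i$ and $l=0$. Numerically,
$$\pi^*=(c_1,c_2,c_3,k,l)\approx(0.883,\ 0.842,\ 0.275,\ 7.53,\ 0).$$
We can now prove the main result.

\begin{theorem}\label{thm:anb}
Every neighborhood of $\pi^*$ contains a nonempty open set of admissible parameters $(c_1,c_2,c_3,k,l)$ for which $T_{ANB}$ has robust chaos on a neighborhood $U$ of the Nash equilibrium. In particular, all conclusions of Proposition \ref{prop:conseq} hold on $U$. Every neighborhood of $\pi^*$ also contains admissible parameters for which the equilibrium is locally asymptotically stable.
\end{theorem}

\begin{proof}
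For an adaptive first firm, \eqref{eq:table} and \eqref{eq:signs} give
\begin{equation}\label{eq:Rneg}
R=-\frac{1+2s_1}{4(1-s_1)}+(1-2s_1)|m|<0.
\end{equation}
For $2/5<d\le d^*$ we have $a\le0$ and $m<0$, so $P\ge\nu b>0$. Thus $g=aR/(2P)$ is continuous on this interval, positive for $d<d^*$ and zero at $d^*$. On any small interval ending at $d^*$, it takes all sufficiently small positive values. By Proposition \ref{prop:OT}, one of them belongs to a Lorenz triple. Corollary \ref{cor:chaos} gives admissible parameters with robust chaos arbitrarily close to the corresponding resonant market. The set of such parameters is open by Proposition \ref{prop:conseq}.

For the last claim, start at $\pi^*$ and take a small $\kappa_1>0$. By Proposition \ref{prop:linear}(b), we can place the two eigenvalues near $-1$ inside the unit disk. The third eigenvalue is close to $1$, and it is less than $1$ because $\det(I-J)=2\kappa_1\kappa_2\kappa_3>0$.
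\end{proof}

The variables of \eqref{eq:lorenz} have a simple economic meaning. The naive firm and the gradient firm make the total supply alternate from one period to the next, and $\xi_1$ measures the signed amplitude of this alternation. The cautious firm reacts only to its average effect, and $\xi_3$ is proportional to the deviation of this firm's output from equilibrium. That output in turn decides whether the alternation grows or decays. The price thus zigzags around its equilibrium value with an amplitude that varies slowly and chaotically. The amplitude can be arbitrarily small, and the parameters can be arbitrarily close to the stable region.

If the cautious firm uses the gradient rule, much more of the family \eqref{eq:lorenz} is realized.

\begin{theorem}\label{thm:bnb}
Let $2\sigma_L>b_L>0$ and $r_L>1$. The Lorenz flow with these parameters is a limit of rescaled even iterates of $T_{BNB}$ along a curve of admissible parameters, in the sense of Corollary \ref{cor:chaos}. For $(\sigma_L,r_L,b_L)=(10,28,8/3)$, the games on this curve have robust chaos for all small $\eps>0$.
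\end{theorem}

\begin{proof}
Now $R=(1+2s_1)(1-3s_1)+(1-2s_1)|m|>0$ on the whole arc. At $d^*$ we have $P=\nu b>0$. At $d=1/2$ we have $b=0$, $a=1/8$ and $m=-3/16$, so $P<0$. Let $d^{**}$ be the first zero of $P$ after $d^*$. As $d$ goes from $d^*$ to $d^{**}$, the function $g=aR/(2P)$ goes continuously from $0$ to $+\infty$. In particular, it takes the value in \eqref{eq:classical}. The claims follow from Corollary \ref{cor:chaos} and Tucker's theorem.
\end{proof}

\section{Games of Any Size}\label{sec:n}

It was suggested in \cite{Li} that the LMA mechanism may have a stabilizing effect in heterogeneous markets of general size. The next theorem shows that neither one LMA firm nor any number of cautious firms rules out robust chaos.

\begin{theorem}\label{thm:n}
Consider $n\ge3$ firms, of which exactly one is naive, at most one uses the LMA, and the others are adaptive or gradient firms, with at least one gradient firm. Suppose that the game is not the triopoly $T_{LNB}$. Then it has robust chaos for a nonempty open set of admissible parameters.
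\end{theorem}

\begin{proof}
Label one gradient firm $n$. We call this firm, the naive firm and the LMA firm, if present, the \emph{core}. We call the other firms \emph{slow}. There is at least one slow firm, and one of them will be firm $1$. At first, we give all slow firms the speed $0$. They then contribute nothing to \eqref{eq:solve}, $a$ or $b$.

Without an LMA firm, we let the core run through the arc \eqref{eq:arc1}. The share called $s_1$ there is now the total share of the slow firms.

With an LMA firm, we provisionally give the naive firm the share $0$. It then has $c_i=1$, $\kappa_i=1/2$, $H_i=1/3$, $a_i=2/9$ and $m_i=-1/9$. We give the LMA firm the cost $3(1-H)/2$, where $1/2\le H\le4/7$. By \eqref{eq:solve} and \eqref{eq:table}, we have $H_n=H$, $\rho=2(1-H)/3$ and
$$d_n=\frac{3H^2}{4-H},\qquad s_n-H=\frac{(1-H)(4-5H)}{2(4-H)},\qquad a=\frac{11}9-H+\frac{H(H-1+2c_n^2)}{s_nd_n}.$$
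The slow firms are left with the total share $(4-7H)/(4-H)$. At the ends of this arc we find
$$H=\tfrac12:\quad s_n=\tfrac{17}{28},\quad a=-\tfrac2{153};\qquad\qquad H=\tfrac47:\quad s_n=\tfrac9{14},\quad a=\tfrac19.$$

On both arcs, $a$ is a rational function that is negative at the left end and positive at the right end. Away from the right end, the slow firms have a total share in $(0,1/3)$, and $0<d_n<H_n<s_n$. Hence $b>0$, and all core firms have $m_i<0$. Let $o$ be the first point at which $a$ changes sign.

We claim that the slow firms can be given positive shares, in fixed proportions, so that on some compact subarc
\begin{equation}\label{eq:good}
P>0\text{ everywhere},\qquad aR>0\text{ somewhere},\qquad a\text{ takes both signs}.
\end{equation}
At $o$ we have $P=\nu b>0$. If $R\ne0$ at $o$, a short subarc around $o$ therefore satisfies \eqref{eq:good}. We distinguish three cases.

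\emph{Some slow firm is of type B.} Label it $1$ and give the slow firms equal shares. Then $m_1=1-3s_1>0$. There are at most $n-3$ other slow firms, and each has $m_i\le m_1$. So $m<(n-3)m_1$. Since $\nu>n-2$ and $-1<d_1<0$, we get $R>0$.

\emph{There are at least two slow firms, all of type A.} At $o$, vary the shares $s_1,s_2$ of two of them with their sum fixed. Then $R$ is a rational function of $s_1$. Its term $\nu m_1=-\nu/(4(1-s_1))$ has a pole at $s_1=1$, while $d_1m$ has none. So $R\ne0$ for all but finitely many $s_1$.

\emph{There is a single slow firm, of type A.} Without an LMA firm, we use \eqref{eq:Rneg}. With an LMA firm we have $n=4$, and at $H=1/2$,
$$s_1=\frac17,\qquad -m=\frac34+\frac19+\frac{27}{476}<\frac{14}{15},\qquad R=-\frac23+\frac57|m|<0.$$
So $aR>0$ at this point. From there to $o$ we have $a\le0$ and $m<0$, whence $P>0$. The subarc from $H=1/2$ to a point slightly beyond $o$ satisfies \eqref{eq:good}. This proves the claim.

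Now give the slow firms other than firm $1$ small distinct positive speeds. If there is an LMA firm, also give the naive firm a small positive share, so that its speed exceeds $1/2$. Recompute $\kappa_n$ and $s_n$ from \eqref{eq:solve}, and let $s_1$ absorb the change in the shares. For a small enough perturbation, we obtain an arc of resonant markets on which \eqref{eq:good} still holds. On this arc, $g$ is continuous, positive somewhere and zero somewhere. It thus takes all sufficiently small positive values. Proposition \ref{prop:OT}, Corollary \ref{cor:chaos} and Proposition \ref{prop:conseq} complete the proof.
\end{proof}

\section{Concluding Remarks}\label{sec:con}

We have proved that the triopoly of an adaptive, a naive and a gradient firm is chaotic on a whole neighborhood of its Nash equilibrium, for a nonempty open set of parameters. For this game, the result answers the question of \cite{Li} in a strong form: within this neighborhood, the chaos cannot be removed by a small change of the initial outputs, the costs, the demand or the rules. The same holds for the larger markets of Theorem \ref{thm:n}. A very cautious firm is an essential part of the mechanism, since its output supplies the slow third variable of the Lorenz system.

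This also explains why the method does not apply to $T_{LNB}$. In that game, $\kappa_1=1/2$, $\kappa_2>1/2$, and the trace of $J$ is $1+s_1-2\kappa_3c_3$. A negative trace forces $\kappa_3>1/2$, and then $\det(I-J)>1/4$. So the eigenvalues at a positive equilibrium stay away from $(-1,-1,1)$. Whether $T_{LNB}$ has robust chaos of another origin remains open.

Our results are local, and the parameter sets that we construct may be very thin. It would be interesting to determine how far they extend. We have also not shown that the attractors are transitive, or that the time averages converge for almost every initial state.

\section*{Appendix}

We derive the entries of \eqref{eq:table}, omitting the index of the firm.

\emph{Zero speed.} System \eqref{eq:forced} gives $w=0$ and $f(\bar x,M+W)+f(\bar x,M-W)=0$. Hence $H=a=b=0$ and $m=\frac12\partial^2f/\partial Q^2$ at $(s,1)$. This is $-1/(4c)$ for type A and $1-3s$ for type B.

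\emph{The LMA firm.} The sum and the difference of the equations $2x^\mp=x^\pm+(M\pm W)-c(M\pm W)^2$ give
$$\bar x=M-cM^2-cW^2,\qquad w=\frac{2cM-1}{3}\,W.$$

\emph{The naive firm.} The rule says that $\sqrt{(M\pm W-x^\pm)/c}=M\pm(W-2w)$. Squaring, and then taking the sum and the difference, we get
$$\bar x=M-cM^2-\frac{cW^2}{(4cM-1)^2},\qquad w=\frac{2cM-1}{4cM-1}\,W.$$
For both of these firms, expansion at $M=1$ gives the entries of the table.

\emph{The gradient firm $n$.} Write its two shares as $\sigma^\pm=x^\pm/(M\pm W)=\sigma\pm zW$. Then
$$\bar x=M\sigma+zW^2,\qquad w/W=\sigma+Mz.$$
At $\mu=W=0$ we have $\sigma=s$ and $z=H-s$. The rule reads $x^\mp-x^\pm=k\big(\sigma^\pm(1-\sigma^\pm)-cx^\pm\big)$. With $\vartheta=c-2/k$, the sum and the difference of these equations are
$$\sigma(1-\sigma-cM)=z(z+c)W^2,\qquad \vartheta(\sigma+Mz)=(1-2\sigma)z.$$
Since $H-s+c=H-d$, the first equation gives
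$$\sigma=s-c\mu+\frac{(s-H)(H-d)}{s}W^2+O(W^4).$$
The second gives
$$\frac wW=\frac{\sigma(2\sigma-1)}{2\sigma-1+\vartheta M},$$
so that $d+\vartheta=sd/H$. At $(\sigma,M)=(s,1)$, the partial derivatives of this fraction with respect to $\sigma$ and $M$ are $H(d+2s-2H)/(sd)$ and $-H(s-H)/s$. Using $2c+d=1$ and $d+2sc=1-2c^2$, we conclude that
\begin{align*}
a&=-\frac{cH(d+2s-2H)}{sd}-\frac{H(s-H)}{s}=\frac{H(H-1+2c^2)}{sd},\\
b&=\frac{H(d+2s-2H)}{sd}\cdot\frac{(s-H)(H-d)}{s},\\
m&=\frac{(s-H)(H-d)}{s}+H-s=-\frac{(s-H)(s+d-H)}{s}.
\end{align*}

\end{document}
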